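# Keeping Perturbed State-space Models Stable: The Sharp Noise Threshold of the HiPPO Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturb-then-diagonalize (PTD) method adds a perturbation to the $n\times n$ HiPPO matrix so that it can be diagonalized reliably. The resulting state-space model can imitate HiPPO only if it remains asymptotically stable. In this paper, we determine how much Gaussian noise this allows. For a complex Ginibre perturbation of size $\epsilon$, stability undergoes a sharp transition at
$$\epsilon=\tfrac12\sqrt{n/\ln n}.$$
This is far larger than the worst-case stability radius, which is at most $1$. It is smaller, by a factor of $\sqrt2$, than the value predicted by the standard random matrix criterion, because stability is lost through rare poles of high frequency. If $\epsilon^2\ln n/n\to t>0$, we show that the largest real part of a pole converges to $\sqrt t-1/2$ for $t\le 1/4$ and to $t-1/4$ for $t\ge 1/4$, and we find the frequency at which it is attained. Below the threshold, the PTD transfer function converges uniformly to that of HiPPO at the optimal rate $\epsilon/\sqrt n$, even when the norm of the perturbation diverges.

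## 1 Introduction

State-space models (SSMs) process long sequences with linear time-invariant systems
$$x'=Ax+Bu,\qquad \text{output}=Cx+Du.$$
The S4 model [13] initializes $(A,B)$ with the HiPPO-LegS matrices $(A_H,B_H)$ of [12]. Diagonal state matrices are cheaper to use, but the eigenvectors of $A_H$ are exponentially ill-conditioned. For this reason, S4D [14] and S5 [17] diagonalize a different, normal matrix.

Yu, Nigmetov, Morozov, Mahoney, and Erichson [20] showed that this replacement changes the transfer function substantially at certain frequencies. Building on [3, 7], they proposed to diagonalize $A_H+E$ instead. They bound the change in the transfer function when $\|E\|$ is small. They also bound the eigenvector condition number when $E$ is Gaussian, and this second bound improves as $E$ grows. One would therefore like to add as much noise as possible. Once a pole crosses the imaginary axis, however, the output grows exponentially. This leads to our question: *how much Gaussian noise can be added to HiPPO before it becomes unstable, and does the system remain close to HiPPO until then?* The analysis in [20] does not address this. The later sensitivity analysis in [19] treats diagonal systems and assumes that the perturbed system is stable.

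The stability of randomly perturbed systems has been studied since May [16]. When the noise has independent entries of variance $\sigma^2$, the usual criterion places the spectrum near the region
$$\{s:\ \sigma^2\|(sI-A)^{-1}\|_F^2\ge 1\},\tag{1}$$
with corrections when $sI-A$ has a few very small singular values [1, 15]. Rigorous results on this region and its outliers appear in [4, 6]. They concern matrices $A$ whose norm is at most comparable to that of the noise. At our threshold, the ratio of the two norms is of order $n^{3/2}\sqrt{\ln n}$, so those results do not apply. In fact, (1) gives the wrong constant, although $\|(sI-A_H)^{-1}\|\le2$ throughout the right half-plane.

Our proofs use the partial Schur decomposition of Edelman, Kostlan, and Shub [8], in the Kac–Rice form that Fyodorov [11] applied to deformed Ginibre matrices. As in [4, 5], we treat the characteristic polynomial outside the bulk as a random analytic function. We control its moments with a duality of Forrester and Rains [9].

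**Contribution.** Our main results are the following.

1. We prove that the Gaussian PTD initialization has a sharp stability threshold at $\epsilon=\frac12\sqrt{n/\ln n}$. On the stable side, we give an explicit bound for every $n$ (see section 3.2).
2. We compute the limiting position of the rightmost pole, both overall and in each frequency band $[n^\beta,2n^\beta]$ (see section 3.3). This explains why (1) fails (see section 3.4).
3. Below the threshold, we prove that the uniform transfer function error is of order $\epsilon/\sqrt n$ (see section 4). For Gaussian noise, this improves the first-order bound of [20] by a factor of order $n^{3/2}\ln n$ and extends convergence to perturbations of diverging norm.

## 2 Preliminaries and notation

Let $n\ge2$ and $b=(\sqrt{2j-1})_{j=1}^n$. The HiPPO-LegS matrix $A_H$ is lower triangular, with $(A_H)_{jj}=-j$ and $(A_H)_{jk}=-b_jb_k$ for $j>k$. The input matrix is $B_H=b/\sqrt2$. Let $X$ be an $n\times n$ matrix of independent standard complex Gaussians, so that $\mathbb E|X_{jk}|^2=1$. The Gaussian PTD initialization diagonalizes
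$$\tilde A=A_H+\sigma X,\qquad \sigma=\epsilon/\sqrt n.$$
The perturbation has norm approximately $2\epsilon$. We allow $\epsilon$ to depend on $n$ and set
$$t_n=\sigma^2\ln n=\epsilon^2\ln n/n.$$

The spectral abscissa $\alpha(A)$ is the largest real part of an eigenvalue of $A$. We call $A$ *stable* if $\alpha(A)<0$. Diagonalization does not change a transfer function. Hence, for a common output row $C$ and scalar $D$, the S4 and PTD systems have transfer functions
$$G_{\rm DPLR}(s)=C(sI-A_H)^{-1}B_H+D,\qquad G_{\rm Pert}(s)=C(sI-\tilde A)^{-1}B_H+D.$$

It is convenient to shift the plane by $1/2$. The matrix $K=-A_H-\frac12I$ satisfies
$$K+K^*=bb^*,\qquad K=\tfrac12bb^*-iH,\tag{2}$$
where $H$ is Hermitian and $-\frac12I+iH$ is the normal matrix of S4D. By (2), every perturbation of norm less than $1/2$ preserves the stability of $A_H$. The perturbation $E=I$ does not.

We write $M=-K+\sigma X=\tilde A+\frac12I$ and $z=s+\frac12=y+i\omega$. Thus, $\tilde A$ is stable exactly when $M$ has no eigenvalue with $y\ge1/2$. Let $\rho(z)$ be the expected number of eigenvalues of $M$ per unit area. Away from the spectrum of $-K$, define
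$$R(z)=(zI+K)^{-1},\qquad L(z)=\operatorname{Re}\operatorname{tr}R(z),\qquad \Theta(z)=\prod_{j=1}^n\frac{z-j+\frac12}{z+j-\frac12}.$$
There, the eigenvalues of $M$ are the zeros of $p(z)=\det(I-\sigma XR(z))$.

Throughout, $\|\cdot\|$ is the $2$-norm and $\|\cdot\|_F$ is the Frobenius norm. We set $\hat\omega=\min\{n,\max\{1,|\omega|\}\}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters. "With high probability" means with probability tending to $1$ as $n\to\infty$.

## 3 Theory of the poles of the perturbed initialization

Two quantities determine where the rightmost pole lies. One is the probability of finding a pole near a given point. The other is the number of essentially independent frequencies at which this can happen. In this section, we compute the first and balance it against the second.

### 3.1 An exact formula for the cost of a pole

Let $a_1\ge\dots\ge a_n>0$ be the eigenvalues of $\sigma^2R(z)R(z)^*$. Let $Q_z=\sigma^2\|R(z)g\|^2$, where $g$ is a standard complex Gaussian vector. Then $Q_z$ is a sum of independent exponential variables with means $a_k$. For $0\le w<1/a_1$, set
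$$\Phi_z(w)=-\ln\mathbb E\,e^{w(Q_z-1)}=w+\sum_k\ln(1-wa_k),\qquad J(z)=\sup_w\Phi_z(w).$$
Our first lemma says that $J(z)$ is the exponential cost of an eigenvalue at $z$.

**Lemma 1.** *For $z$ outside the spectrum of $-K$, the following hold.*

*(a) We have $\pi\sigma^2\rho(z)\le\mathbb P(Q_z>1)\le e^{-J(z)}$.*

*(b) If $y>0$ and $2a_1+\sum_ka_k\le1$, then $\rho(z)\ge(\pi e)^{-1}y^2\|R(z)\|^4a_1^2\,e^{-J(z)}$.*

*(c) The eigenvalues $\lambda$ with $|p'(\lambda)|\le\tau$ have expected density at most $\tau^2e^{-J(z)}/(\pi a_1)$.*

The proof is in Appendix B. For HiPPO, the function $\Phi_z$ can be evaluated without knowing the individual $a_k$.

**Lemma 2.** *For $0<u\le y$, we have*
$$\Phi_z\Big(\frac{y^2-u^2}{\sigma^2}\Big)=\frac{y^2-u^2}{\sigma^2}-2\int_u^yL(x+i\omega)\,dx+\ln\Big(1+\frac{y-u}{2u}\big(1-|\Theta(u+i\omega)|^2\big)\Big).$$

The proof is in Appendix A. By (2), subtracting a multiple of the identity from $(zI+K)^*(zI+K)$ is the same, up to rank one, as moving $z$ to the left.

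At frequency $\omega=n^\beta$, we have $L\approx(1-\beta)\ln n$. Optimizing over $u$ then gives
$$J(z)\approx\frac{(y-t_n(1-\beta))^2}{t_n}\ln n\qquad\text{for }y>t_n(1-\beta).\tag{3}$$
There are about $n^\beta$ unit intervals at this frequency. We therefore expect a pole whenever the right side of (3) is less than $\beta\ln n$. The next two theorems make this precise.

### 3.2 The stability threshold

**Theorem 1.** *(a) For every $n\ge2$ and $\epsilon>0$,*
$$\mathbb P(\tilde A\text{ is not stable})\le13\,n(\ln n+4)\exp\Big(-\frac n{4\epsilon^2}\Big).$$
*In particular, if $\limsup t_n<1/4$, then $\tilde A$ is stable with high probability.*

*(b) If $\liminf t_n>1/4$, then with high probability $\tilde A$ is not stable. No upper bound on $\epsilon$ is required.*

We prove (a) in Appendix C and (b) in Appendix E. Part (b) is the harder one, since a large expected number of unstable poles does not imply that one exists. We divide the frequency axis into windows and split $X$ according to the spectral projectors of the S4D matrix. Within each window, $p$ is close to a function of one piece of $X$ alone. The approximation fails so rarely that it remains valid on the rare event that produces a pole. The windows then act as independent trials.

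### 3.3 Locating the rightmost pole

For $t>0$ and $0\le\beta\le1$, define
$$\psi_t(\beta)=t(1-\beta)+\sqrt{t\beta}.$$

**Theorem 2.** *Suppose $t_n\to t\in(0,\infty)$. The following limits hold in probability.*

*(a) For fixed $\beta\in(0,1)$, the largest real part of an eigenvalue of $\tilde A$ with imaginary part in $[n^\beta,2n^\beta]$ converges to $\psi_t(\beta)-\frac12$.*

*(b) We have*
$$\alpha(\tilde A)\to\begin{cases}\sqrt t-\frac12,& t\le\frac14,\\[2pt] t-\frac14,& t\ge\frac14.\end{cases}$$

*(c) If $\lambda_*$ is a rightmost eigenvalue, then $\ln|\operatorname{Im}\lambda_*|/\ln n\to\min\{1,1/(4t)\}$.*

The proof is in Appendix E. The formula in (b) changes form exactly at the stability threshold. While the system is stable, its slowest-decaying mode has frequency $n^{1+o(1)}$. Beyond the threshold, its fastest-growing mode has frequency $n^{1/(4t)+o(1)}$.

### 3.4 Implication of the theory: failure of the Frobenius-norm criterion

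By Lemma 3 in Appendix A, the maximum of $\|(sI-A_H)^{-1}\|_F^2$ over the closed right half-plane is $2\ln n+O(1)$. The upper bound already appears in the proof of [20, Thm. 3]. Hence, the region (1) reaches the imaginary axis only at $t=1/2$, and it does so at low frequencies.

For $1/4<t<1/2$, the region (1) lies strictly in the left half-plane, yet the system is unstable. The boundary of (1) accounts for the term $t(1-\beta)$ in $\psi_t$. The term $\sqrt{t\beta}$ comes from rare poles outside it. Since $\psi_t(0)=t<1/2$, Lemma 4 in Appendix C shows that, with high probability, every unstable pole then has frequency at least a positive power of $n$.

## 4 Estimating the transfer function up to the threshold

We now ask whether a stable perturbed system is also accurate. Let
$$\|G\|_{H^\infty}=\sup_{\operatorname{Re}s\ge0}|G(s)|.$$
This is the operator norm on $L^2(0,\infty)$ of the input-output map with transfer function $G$.

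**Theorem 3.** *(a) Fix $t\in(0,1/4)$. There are a constant $c_t$ and events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ such that, for all large $n$, all $\epsilon^2\le tn/\ln n$, and all deterministic $C$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G_n}\|G_{\rm Pert}-G_{\rm DPLR}\|_{H^\infty}^2\Big]\le c_t\|C\|^2\frac{\epsilon^2}n.$$
*For $C=e_1^\top$, the error is at least a constant multiple of $\epsilon/\sqrt n$ with probability bounded away from zero.*

*(b) If $\liminf t_n>1/4$ and $C\neq0$, then $\|G_{\rm Pert}-G_{\rm DPLR}\|_{H^\infty}=\infty$ with high probability.*

The proof is in Appendix F. A random $C$ independent of $X$ is covered by conditioning. For $\|C\|=1$, the PTD system thus converges to HiPPO in operator norm below the threshold and is infinitely far from it above the threshold.

Since $\|B_H\|=n/\sqrt2$, the first-order bound of [20, Thm. 3] is of order $\epsilon\,n\ln n$ in our normalization. For small perturbations, the factor $n\ln n$ can be removed deterministically using Lemma 3. The further factor $n^{-1/2}$, and the validity of the estimate as $\epsilon\to\infty$, come from the randomness.

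## 5 Discussion

Theorem 1(a) gives a usable rule at practical sizes. For $n=64$ and $\epsilon=1$, it bounds the probability of instability by $10^{-3}$, although the perturbation has norm about $2$. On the other hand, $\|A_H\|\asymp n^2$, so the threshold corresponds to a relative perturbation of order $n^{-3/2}(\ln n)^{-1/2}$. Gaussian noise of any fixed relative size makes the system unstable with high probability.

Our results concern complex Gaussian noise at initialization. The experiments in [20] use a perturbation found by optimization, to which these results do not apply, and we make no claim about trained models. The behavior inside the critical window $t_n\to1/4$ and the case of real noise remain open.

# Appendix

Appendix A collects properties of the HiPPO resolvent and proves Lemma 2. Appendix B proves Lemma 1. Appendix C shows where poles are absent, and Appendix D shows where they are present. We combine these results in Appendix E to finish Theorems 1 and 2. Appendix F proves Theorem 3.

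## A The HiPPO resolvent and the proof of Lemma 2

Multiplying $(zI+K)+(zI+K)^*=2yI+bb^*$ by $R=R(z)$ and $R^*$, in either order, gives
$$R+R^*=2yRR^*+Rbb^*R^*=2yR^*R+R^*bb^*R.\tag{4}$$

**Lemma 3.** *For $y>0$, we have*
$$\|R\|\le\frac1y,\qquad \|Rb\|^2=\|R^*b\|^2=\frac{1-|\Theta|^2}{2y},\qquad y\|R\|_F^2=L-\tfrac12\|Rb\|^2,\tag{5}$$
$$\Big|L-\ln\Big|1+\frac nz\Big|\Big|\le\frac2{|z|},\qquad L\le\ln\frac n{\hat\omega}+3,\qquad L\le\frac{ny+n^2/2}{|z|^2},\tag{6}$$
$$|\Theta|^2\le\exp\Big(-4y\sum_{j=1}^n\frac{j-\frac12}{|z+j-\frac12|^2}\Big).\tag{7}$$
*Moreover, if $|\Theta(z)|\le1/2$, then $\|R(z)\|\ge1/(4y)$.*

*Proof.* The first bound in (5) follows from $K+K^*\succeq0$. The matrix $K$ is triangular with diagonal entries $j-\frac12$. By the matrix determinant lemma,
$$1-b^*Rb=\frac{\det(zI-K^*)}{\det(zI+K)}=\Theta.$$
Evaluating the quadratic forms in (4) at $b$ gives the second claim in (5). Taking traces gives the third.

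We have $L=\sum_j\phi(y+j-\frac12)$, where $\phi(x)=x/(x^2+\omega^2)$. On $[y,\infty)$, the function $\phi$ is unimodal and at most $1/|z|$, so its total variation is at most $2/|z|$. Comparing the sum with $\int_y^{y+n}\phi$ gives the first bound in (6). This implies the second bound when $|\omega|\ge1$. When $|\omega|<1$, we use $L\le\sum_j(j-\frac12)^{-1}\le\ln n+2$. The third bound follows from $|z+j-\frac12|\ge|z|$.

The $j$th factor of $|\Theta|^2$ equals $1-4y(j-\frac12)/|z+j-\frac12|^2$, which proves (7).

Finally, the resolvent identity gives $R(z)b=(I+2yR(z))R(z+2y)b$. If $|\Theta(z)|\le1/2$, then (5) yields
$$\sqrt{3/(8y)}\le(1+2y\|R(z)\|)/\sqrt{6y}.$$
Hence, $\|R(z)\|\ge1/(4y)$. ∎

*Proof of Lemma 2.* Let $T_x=(x+i\omega)I+K$. By (2), we have $T_x^*T_x=x^2I+xbb^*+T_0^*T_0$. Therefore,
$$T_y^*T_y-(y^2-u^2)I=T_u^*T_u+(y-u)bb^*.$$
Set $w=(y^2-u^2)/\sigma^2$, which is less than $1/a_1$ by (5). Taking determinants gives
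$$\prod_k(1-wa_k)=\frac{|\det T_u|^2}{|\det T_y|^2}\Big(1+(y-u)\|R(u+i\omega)^*b\|^2\Big).$$
The result follows from (5) and $\partial_x\ln|\det T_x|=L(x+i\omega)$. ∎

## B Proof of Lemma 1

We use the following duality [9, Cor. 2 and eq. (5.8)]. Let $F$ be a deterministic square matrix of the same size as $X$, let $q$ be a positive integer, and let $Y$ be a $q\times q$ standard complex Gaussian matrix. Then
$$\mathbb E|\det(I-XF)|^{2q}=\mathbb E\det(I+Y^*Y\otimes F^*F).\tag{8}$$

*Proof of Lemma 1.* **The counting formula.** Let $T=zI+K$. For a unit vector $v$, let $U_v$ be an isometry from $\mathbb C^{n-1}$ onto $v^\perp$, and let $T_v=U_v^*TU_v$.

In the basis $(v,U_v)$, a matrix with eigenpair $(z,v)$ is block triangular, with diagonal blocks $z$ and $M'$. This change of variables has Jacobian $|\det(zI-M')|^2$; see [8] and, for the present ensemble, [11, Prop. 4.1]. The space of eigenlines has volume $\pi^{n-1}/(n-1)!$, and $X'=U_v^*XU_v$ is a standard Gaussian matrix independent of $Xv$. Hence, for measurable $\varphi\ge0$,
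$$\mathbb E\sum_{\lambda}\varphi(\lambda,p'(\lambda))=\frac1\pi\int_{\mathbb C}\int\mathbb E\big[|Z_v|^2\varphi(z,Z_v)\big]\,\nu_z(dv)\,d^2z.\tag{9}$$
Here, the sum runs over the eigenvalues of $M$, and
$$Z_v=\frac{\det(T_v-\sigma X')}{\det T},\qquad \nu_z(dv)=\frac{|\det T|^2}{(n-1)!\,\sigma^{2n}}e^{-\|Tv\|^2/\sigma^2}dv,$$
where $dv$ is the uniform probability measure on the unit sphere. In particular, $\pi\rho(z)=\int\mathbb E|Z_v|^2\,d\nu_z$.

Let $f$ be the density of $Q_z=\|\xi\|^2$, where $\xi=\sigma Rg$. In polar coordinates, $\nu_z$ is $f(1)$ times the law of $\xi$ conditioned on $\|\xi\|=1$. We take coordinates in an eigenbasis of $RR^*$. Then the $|\xi_k|^2$ are independent, with densities $\chi_k(x)=a_k^{-1}e^{-x/a_k}$.

Set $h_k=f*\chi_k$ and $h=f*\chi_1*\chi_1$. The identities $x\chi_k=a_k\chi_k^{*2}$ and $x^2\chi_k=2a_k^2\chi_k^{*3}$ give
$$\int|v_k|^2d\nu_z=a_kh_k(1),\qquad \int|v_1|^4d\nu_z=2a_1^2h(1),\qquad \sum_ka_kh_k(x)=xf(x).\tag{10}$$
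We also have $a_kh_k'=f-h_k$.

**Proof of (a).** By (8) with $q=1$,
$$\mathbb E|\det(T_v-\sigma X')|^2=\int_0^\infty e^{-u}\det(T_v^*T_v+\sigma^2uI)\,du.$$
We have $T_v^*T_v\preceq U_v^*T^*TU_v$. Also, $\det(U_v^*SU_v)=(\det S)\,v^*S^{-1}v$ for positive definite $S$. Define
$$\Pi(u)=\prod_k(1+ua_k),\qquad \gamma(x)=\int_0^\infty e^{-ux}\Pi(u)\,du,\qquad \gamma_k(x)=\int_0^\infty\frac{e^{-ux}\Pi(u)}{1+ua_k}\,du.$$
Taking $S=T^*T+\sigma^2uI$, we obtain $\sigma^2\mathbb E|Z_v|^2\le\sum_ka_k\gamma_k(1)|v_k|^2$. By (10),
$$\pi\sigma^2\rho(z)\le\Psi(1),\qquad\text{where }\Psi=\sum_ka_k^2\gamma_kh_k.$$
Now $a_k\gamma_k'=\gamma_k-\gamma$, and integration by parts gives $\sum_ka_k\gamma_k=x\gamma-1$. Therefore,
$$\Psi'=\sum_ka_k(\gamma_kf-\gamma h_k)=(x\gamma-1)f-\gamma xf=-f.$$
Since $\Psi$ vanishes at infinity, $\Psi(1)=\mathbb P(Q_z>1)$. The second inequality in (a) is Chernoff's bound.

**Proof of (c).** By (9), the density in question is at most $\tau^2f(1)/\pi$. For $0\le w<1/a_1$, let $f_w$ and $h_w$ be the densities obtained from $f$ and $h$ by replacing every mean $a_k$ with $a_k/(1-wa_k)$. Then
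$$f(1)=e^{-\Phi_z(w)}f_w(1),\qquad h(1)=e^{-\Phi_z(w)}(1-wa_1)^{-2}h_w(1).\tag{11}$$
One convolution factor of $f_w$ is bounded by $1/a_1$, so $f_w\le1/a_1$. Optimizing over $w$ proves (c).

**Proof of (b).** By Cramer's rule, $\mathbb EZ_v=\det T_v/\det T=v^*Rv$. By (4),
$$\operatorname{Re}v^*Rv\ge y\,v^*RR^*v\ge y\|R\|^2|v_1|^2.$$
Since $\mathbb E|Z_v|^2\ge|\mathbb EZ_v|^2$, (10) gives $\pi\rho(z)\ge2y^2\|R\|^4a_1^2h(1)$.

The hypothesis in (b) says that $h$ has mean at most $1$. We can therefore choose $w\in[0,1/a_1)$ so that $h_w$ has mean exactly $1$. A density on $[0,\infty)$ with mean $1$ has supremum at least $1/2$. Moreover, $h_w$ is log-concave, and a log-concave density on $\mathbb R$ is, at its mean, at least $1/e$ times its supremum [10]. Hence, $h_w(1)\ge1/(2e)$. By (11), $h(1)\ge e^{-J(z)}/(2e)$, which proves (b). ∎

## C Regions without poles and the proof of Theorem 1(a)

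We first record two tail bounds. The last term in Lemma 2 is nonnegative, so (6) gives
$$J(z)\ge\frac{y^2-u^2}{\sigma^2}-2(y-u)\Big(\ln\frac n{\hat\omega}+3\Big),\qquad0<u\le y.\tag{12}$$
Next, let $m=\sum_ka_k$. Then $\mathbb Ee^{Q_z/(2m)}=\prod_k(1-a_k/(2m))^{-1}\le2$. Together with (5) and (6), this gives
$$\mathbb P(Q_z>1)\le2e^{-1/(2m)},\qquad m\le\frac{\sigma^2}{|z|^2}\Big(n+\frac{n^2}{2y}\Big).\tag{13}$$

*Proof of Theorem 1(a).* We may assume $\sigma\le1$, since otherwise the claimed bound exceeds $1$. It suffices to bound the integral of $\rho$ over $y>1/2$, using Lemma 1(a). Taking $u=y-\frac12$ in (12) gives
$$\mathbb P(Q_z>1)\le e^3\,\frac n{\hat\omega}\,e^{-(y-1/4)/\sigma^2}.$$
The frequencies $|\omega|\le n$ therefore contribute at most
$$\frac{2e^3}\pi\,n(1+\ln n)e^{-1/(4\sigma^2)}\le13n(1+\ln n)e^{-1/(4\sigma^2)}.$$

For $|\omega|>n$, (13) also gives $\mathbb P(Q_z>1)\le2e^{-\omega^2/(4\sigma^2n^2)}$. Taking the geometric mean of the two bounds, these frequencies contribute at most
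$$\frac{\sqrt{2e^3}}{\pi\sigma^2}\cdot2\sigma^2e^{-1/(8\sigma^2)}\cdot8\sigma^2n\,e^{-1/(8\sigma^2)}\le33n\,e^{-1/(4\sigma^2)}.$$
Adding the two contributions proves the claim. ∎

**Lemma 4.** *Suppose $t_n\to t\in(0,\infty)$, and fix $\delta>0$. Let $\beta(\omega)=\ln\hat\omega/\ln n$ and*
$$\mathcal U_\delta=\{y\ge\psi_t(\beta(\omega))+\delta\}\cup\{y\ge\delta,\ |\omega|\ge n\ln n\}.$$
*Then $\int_{\mathcal U_\delta}(1+y)\rho\to0$. In particular, with high probability $M$ has no eigenvalue in $\mathcal U_\delta$.*

*Proof.* First, let $|\omega|<n\ln n$. Write $\beta=\beta(\omega)$ and $y=\psi_t(\beta)+\delta+x$ with $x\ge0$. Set $u=t_n(1-\beta)+3\sigma^2$. For large $n$, uniformly in $\omega$ and $x$, we have $y-u\ge\sqrt{t_n\beta}+\delta/2+x$. By (12),
$$J(z)\ge\frac{(y-u)^2}{\sigma^2}\ge\ln\hat\omega+\frac{\delta^2/4+x^2}{\sigma^2}.$$
The integral of $1/\hat\omega$ over $|\omega|<n\ln n$ is $O(\ln n)$. By Lemma 1(a), this part of $\mathcal U_\delta$ contributes $O(n^{-\delta^2/(4t_n)}\ln^2n)$.

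Next, let $|\omega|\ge n\ln n$ and $y\ge\delta$. For large $n$, (13) gives $\pi\sigma^2\rho(z)\le2e^{-|z|^2/n^2}$. This part contributes $n^{O(1)}e^{-\ln^2n}$. ∎

## D Producing a pole from independent frequency windows

We need a moment estimate for nearby determinants.

**Lemma 5.** *Fix a positive integer $q$ and $c\in(0,1)$. Let $F,F'$ be deterministic with $\|F\|_F\le1-c$, and let $d(\zeta)=\det(I-X(F+\zeta F'))$. Then*
$$\mathbb E|d(0)|^{2q}\lesssim1,\qquad\mathbb E|d'(0)|^{2q}\lesssim\|F'\|_F^{2q}.$$
*If $\|F'\|_F\le c/4$, then also $\mathbb E|d(1)-d(0)|^{2q}\lesssim\|F'\|_F^{2q}$.*

*Proof.* For $S\succeq0$, we have $\det(I+S)\le e^{\operatorname{tr}S}$. Hence, (8) gives
$$\mathbb E|d(0)|^{2q}\le\mathbb Ee^{\|F\|_F^2\|Y\|_F^2}=(1-\|F\|_F^2)^{-q^2}.$$
On the circle $|\zeta|=c/(2\|F'\|_F)$, we have $\|F+\zeta F'\|_F\le1-c/2$, so $\mathbb E|d(\zeta)|^{2q}\lesssim1$ there. Cauchy's formula and Minkowski's inequality give the other two bounds. ∎

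The following lemma is the main step. It produces a pole as soon as the number of available windows outweighs the cost $e^{J}$.

**Lemma 6.** *Fix $c\in(0,1/10)$. Let $\sigma,y_0,\Omega>0$ depend on $n$, with $y_0^2/\sigma^2\asymp\ln n$ and $\Omega/y_0\le n$. Set $W=y_0n^c$. Suppose that for all large $n$ and all $\omega\in[\Omega,2\Omega]$,*

*(i) $\sigma^2L(z)\le(1-3c)y_0$ and $|\Theta(z)|\le1/2$ whenever $y_0/2\le y\le W$;*

*(ii) $J(z)\le\ln(\Omega/y_0)-2c\ln n$ whenever $|y-y_0|\le cy_0$.*

*Then, with high probability, $M$ has an eigenvalue in $\mathcal S=\{|y-y_0|\le cy_0,\ \Omega\le\omega\le2\Omega\}$.*

*Proof.* We take $n$ large throughout and set $\eta=c/20$. By (i) and Lemma 3, on $\mathcal S$ we have
$$\sigma\|R\|_F\le1-c,\qquad\|R\|\asymp1/y_0,\qquad a_1\asymp1/\ln n.\tag{14}$$
Since $J\ge0$, (ii) implies $\Omega/W\ge n^c$.

**Construct the windows.** Let $\omega_j=\Omega+5Wj$ for $1\le j\le N=\lfloor\Omega/(5W)\rfloor-1$. Then $\Omega/(10W)\le N\le n$. Let $\mathcal D_j\subset\mathcal S$ be the closed disk of radius $cy_0$ centered at $y_0+i\omega_j$. We write $\frac12\mathcal D_j$ and $\frac14\mathcal D_j$ for the concentric disks with one half and one quarter of this radius.

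Let $P_j$ be the spectral projector of $H$ for $[\omega_j-2W,\omega_j+2W]$, and define
$$p_j(z)=\det(I-\sigma XP_jR(z)).$$
The projectors have orthogonal ranges, so the matrices $XP_j$ are independent. Hence, the functions $p_j$ are independent.

**Localize the determinant.** Fix $z\in\mathcal D_j$ and let $z'=W+i\omega$. Put $S=(zI-iH)^{-1}$, and let primes denote evaluation at $z'$. By (2),
$$R=S(I-\tfrac12bb^*R).$$
Applying the same identity at $z'$ to $b$ gives $R'b=\frac12(1+\Theta(z'))S'b$. By (i) and (5), it follows that $\|\frac12S'b\|\le2/\sqrt{2W}$.

On the range of $I-P_j$, the spectrum of $H$ is at distance at least $W$ from $\omega$. Thus, $\|(I-P_j)Sv\|\le\sqrt2\|S'v\|$ for every vector $v$. Using (5), we obtain
$$\|(I-P_j)R\|_F\le\sqrt2\,\big\|R'+\tfrac12S'b\,b^*(R'-R)\big\|_F\le\sqrt2\Big(\sqrt{\frac{L(z')}W}+\frac2{\sqrt{Wy}}\Big).$$
By (i) and $\sigma^2\le yy_0$, we conclude that $\sigma\|(I-P_j)R\|_F\le5n^{-10\eta}$.

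For each fixed $q$, Lemma 5 now gives, uniformly on $\mathcal D_j$,
$$\mathbb E|p|^{2q}\lesssim1,\qquad\mathbb E|p-p_j|^{2q}\lesssim n^{-20q\eta}.$$
By the sub-mean-value inequality, the same bounds hold for the suprema over $\frac12\mathcal D_j$. Let $\mathcal E$ be the event that
$$|p|\le n^\eta\quad\text{and}\quad|p-p_j|\le n^{-9\eta}\qquad\text{on }\tfrac12\mathcal D_j\text{ for every }j.$$
Markov's inequality with a sufficiently large $q$ gives $\mathbb P(\mathcal E^c)\le n^{-3}$.

**Find a robust zero in one window.** Call a zero $\lambda$ of $p$ *good* if $|p'(\lambda)|>n^{-\eta}/y_0$. By (14) and Lemma 1(b), we have $\rho\gtrsim y_0^{-2}(\ln n)^{-2}e^{-J}$ on $\mathcal S$. By Lemma 1(c), the zeros that are not good have density $\lesssim y_0^{-2}n^{-2\eta}(\ln n)e^{-J}$, which is negligible in comparison.

Let $N_j$ be the number of good zeros in $\frac14\mathcal D_j$. By (ii), $\mathbb EN_j\ge n^{2c-\eta}y_0/\Omega$. Since $N_j\le n$ and $y_0/\Omega\ge1/n$,
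$$\mathbb E[N_j\mathbf 1_{\mathcal E}]\ge\tfrac12n^{2c-\eta}y_0/\Omega.\tag{15}$$

Suppose $\mathcal E$ holds and $\lambda\in\frac14\mathcal D_j$ is a good zero. Let $r=y_0n^{-3\eta}$. For $|z-\lambda|\le r$, Cauchy's estimates give $|p(z)-p'(\lambda)(z-\lambda)|\lesssim n^\eta|z-\lambda|^2/y_0^2$. Hence,
$$|p(z)|\ge\tfrac12n^{-\eta}|z-\lambda|/y_0\qquad\text{for }|z-\lambda|\le r.\tag{16}$$
The good zeros are therefore $r$-separated. Comparing areas, $N_j\le n^{6\eta}$ on $\mathcal E$.

**Use independence.** Let $\mathcal F_j$ be the event that some $\lambda\in\frac14\mathcal D_j$ satisfies
$$\min_{|z-\lambda|=r}|p_j(z)|\ge|p_j(\lambda)|+n^{-5\eta}.$$
These events are independent. By (16), $\mathcal E\cap\{N_j\ge1\}\subset\mathcal F_j$. Thus, (15) gives
$$\sum_j\mathbb P(\mathcal F_j)\ge N\cdot\tfrac12n^{2c-7\eta}\,\frac{y_0}\Omega\ge\frac{n^{13\eta}}{20}\to\infty.$$
With high probability, $\mathcal E$ and some $\mathcal F_j$ both occur. For the corresponding $\lambda$, we then have $\min_{|z-\lambda|=r}|p(z)|>|p(\lambda)|$. By the minimum modulus principle, $p$ has a zero inside this circle, and hence in $\mathcal S$. ∎

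## E Proofs of Theorem 2 and Theorem 1(b)

*Proof of Theorem 2.* **Part (a).** The upper bound follows from Lemma 4. For the lower bound, set $\tau=t(1-\beta)$ and $\Omega=n^\beta$, and fix $y_0\in(\tau,\psi_t(\beta))$. Choose $c<\min\{\beta,1/10\}$ so small that
$$\tau<(1-3c)y_0,\qquad\frac{((1+c)y_0-\tau)^2}t<\beta-3c.$$
We verify the hypotheses of Lemma 6.

For $0<y\le y_0n^c$ and $\omega\in[\Omega,2\Omega]$, we have $|z|\asymp n^\beta$. By (6), $\sigma^2L(z)\to\tau$ uniformly. The terms of the sum in (7) with $j-\frac12\ge|z|$ are at least $1/(4j)$, so $\Theta\to0$ uniformly when also $y\ge y_0/2$. This proves (i).

For (ii), consider any sequence $z_n\in\mathcal S$ whose real parts converge to some $x$. Then $x>\tau$. By Lemma 2, for each $\mu\in[0,x^2)$,
$$\sigma^2\Phi_{z_n}(\mu/\sigma^2)\to\mu-2\tau\big(x-\sqrt{x^2-\mu}\big).$$
The limit is strictly concave. Its maximum is $(x-\tau)^2$, attained at the interior point $\mu=x^2-\tau^2$.

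The functions on the left are concave on their whole domains. They therefore converge locally uniformly on $(0,x^2)$, and their global maximizers approach $x^2-\tau^2$. Hence, $J(z_n)/\ln n\to(x-\tau)^2/t<\beta-3c$. By compactness, (ii) holds.

Lemma 6 gives an eigenvalue of $M$ in the band with real part at least $(1-c)y_0$. Taking $y_0$ close to $\psi_t(\beta)$ and $c$ small proves (a).

**Parts (b) and (c).** The function $\psi_t$ has the unique maximizer $\beta_*=\min\{1,1/(4t)\}$ on $[0,1]$. Its maximum $y_*$ equals $\sqrt t$ for $t\le1/4$ and $t+\frac14$ for $t\ge1/4$. Lemma 4, part (a), and the continuity of $\psi_t$ give $\alpha(M)\to y_*$ in probability, which is (b).

Let $0<\delta<y_*/2$. With high probability, a rightmost eigenvalue of $M$ has real part at least $y_*-\delta$ and lies outside $\mathcal U_\delta$. Its frequency then satisfies $|\omega|<n\ln n$ and $\psi_t(\beta(\omega))\ge y_*-2\delta$. Since $\delta$ is arbitrary, $\beta(\omega)\to\beta_*>0$ in probability. This proves (c). ∎

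*Proof of Theorem 1(b).* By passing to subsequences, it suffices to treat three cases. If $t_n\to t\in(1/4,\infty)$, the claim follows from Theorem 2(b).

**The case $t_n\to\infty$ and $\sigma\le n^{4/5}$.** We apply Lemma 6 with
$$c=\frac1{100},\qquad y_0=\frac{\sigma\sqrt{\ln n}}{10}\to\infty,\qquad\Omega=\frac{n\sqrt{y_0}}4.$$
For large $n$, we have $W\le n$ and $n^{1/2}\le\Omega/y_0\le n$.

In the region of (i), the last bound in (6) gives $L\le24/y_0$, so $\sigma^2L=o(y_0)$. Also, $|z+j-\frac12|^2\le4n^2+4\Omega^2\le n^2y_0/3$. Hence, (7) gives $|\Theta|^2\le e^{-3}$, and (i) holds.

On $\mathcal S$, the bound $\Phi_z(w)\le w$ and Lemma 3 give
$$J\le1/a_1\le16y^2/\sigma^2\le0.17\ln n.$$
Thus, (ii) holds. With high probability, $\alpha(M)\ge0.99y_0>1/2$.

**The case $\sigma>n^{4/5}$.** We have $|\operatorname{tr}A_H|\le n^2$ and $\|A_H\|_F\le n^2$. Hence, with high probability,
$$|\operatorname{tr}\tilde A|\le n^2+\sigma n^{3/4},\qquad\|\tilde A\|_F\le n^2+2\sigma n.$$
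If $\tilde A$ is also stable, then its eigenvalues satisfy $\sum|\operatorname{Re}\lambda|\le|\operatorname{tr}\tilde A|$ and $\sum|\lambda|^2\le\|\tilde A\|_F^2$. At least $n/2$ of them must then lie in the deterministic rectangle
$$|\operatorname{Re}\lambda|\le4(n+\sigma n^{-1/4}),\qquad|\operatorname{Im}\lambda|\le2(n^{3/2}+2\sigma n^{1/2}).$$
By Lemma 1(a), the expected number of eigenvalues in this rectangle is at most its area divided by $\pi\sigma^2$, which is $O(n^{9/10})$. By Markov's inequality, the probability of stability tends to zero. ∎

## F Proof of Theorem 3

The transfer function error is a ratio whose denominator is $p$. Lemma 5 controls the numerator. To bound $p$ from below, we prove stability for a whole disk of complex noise levels and apply the Poisson formula in that disk.

*Proof of Theorem 3.* **Construct the event.** Choose $t<t_1<t_2<1/4$ and $\sqrt{t_2}<y_1<y_0<1/2$. Let $\sigma_k=\sqrt{t_k/\ln n}$ for $k=1,2$.

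The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [18]. Applying this to $e^{-K+\zeta X}$ shows that
$$V(\zeta)=\max\{0,\ \alpha(-K+\zeta X)-y_1\}$$
is subharmonic in $\zeta$. The law of $X$ is invariant under multiplication by a phase. Hence, the Poisson inequality and Lemma 4, applied at noise level $\sigma_2$, give
$$\mathbb E\sup_{|\zeta|\le\sigma_1}V(\zeta)\lesssim\mathbb EV(\sigma_2)\to0.$$
The event $\mathcal G_n$ that $\alpha(-K+\zeta X)<y_0$ for all $|\zeta|\le\sigma_1$ therefore has probability tending to $1$.

**Bound the denominator.** Let $\sigma^2\le t/\ln n$ and $r=\sqrt{t_1/t}>1$. Fix $z=y_0+i\omega$ and put $P(\zeta)=\det(I-\zeta\sigma XR(z))$. For $|\zeta|\le r$ and large $n$, Lemma 3 gives
$$\|\zeta\sigma R(z)\|_F^2\le\sigma_1^2(\ln n+3)/y_0\le1/2.$$
By Lemma 5, every fixed moment of $P(\zeta)$ is bounded, uniformly in $\zeta$ and $\omega$.

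On $\mathcal G_n$, the function $\ln|P|$ is harmonic on $|\zeta|\le r$ and vanishes at $0$. Its positive and negative parts therefore have equal averages over the boundary circle. The Poisson kernel at $\zeta=1$ is at most $\kappa=(r+1)/(r-1)$. Hence, by Jensen's inequality,
$$|p(z)|^{-4}=|P(1)|^{-4}\le\frac1{2\pi}\int_0^{2\pi}\max\{1,|P(re^{i\theta})|\}^{4\kappa}\,d\theta.$$
It follows that $\mathbb E[\mathbf 1_{\mathcal G_n}|p(z)|^{-4}]\lesssim1$.

**Bound the numerator.** Let $\Delta(z)=(G_{\rm Pert}-G_{\rm DPLR})(z-\frac12)$. Then $\Delta=CR(I-\sigma XR)^{-1}\sigma XRB_H$. By Jacobi's formula,
$$p\,\Delta=-\frac d{d\zeta}\Big|_{\zeta=0}\det\big(I-\sigma X(R+\zeta RB_HCR)\big).$$
By (5), $\|RB_H\|\lesssim1$. Lemma 5 thus gives
$$\mathbb E|p\Delta|^4\lesssim\sigma^4\|CR\|^4.\tag{17}$$
By the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1_{\mathcal G_n}|\Delta(z)|^2]\lesssim\sigma^2\|CR(z)\|^2$.

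**Integrate over frequencies.** By (2), $\|e^{-xK}\|\le1$ for $x\ge0$. Plancherel's identity gives
$$\int_{\mathbb R}\|CR(y_0+i\omega)\|^2d\omega=2\pi\int_0^\infty e^{-2y_0x}\|Ce^{-xK}\|^2dx\le\frac{\pi\|C\|^2}{y_0}.$$
On $\mathcal G_n$, the rational function $\Delta$ has no pole with $y\ge y_0$ and vanishes at infinity. Cauchy's formula on the line $y=y_0$ gives
$$\sup_{y\ge1/2}|\Delta(z)|^2\le\frac1{4\pi(\frac12-y_0)}\int_{\mathbb R}|\Delta(y_0+i\omega)|^2d\omega.$$
Taking expectations proves the upper bound in (a).

**Show that the rate is sharp.** Take $C=e_1^\top$ and $z=1/2$. Then $CR=e_1^\top$ and $RB_H=e_1/\sqrt2$. The quantity $p\Delta$ is a polynomial in the entries of $X$ with linear part $\sigma X_{11}/\sqrt2$. Its homogeneous parts are orthogonal, so $\mathbb E|p\Delta|^2\ge\sigma^2/2$.

The bound (17) also holds at $z=1/2$. By the Paley–Zygmund inequality, $|p\Delta|\ge\sigma/2$ with probability bounded away from zero. Since $\mathbb E|p|^2\lesssim1$, we also have $|\Delta|\gtrsim\sigma$ with probability bounded away from zero.

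**Prove (b).** For nonzero $B_H$ and $C$, the matrices $A$ for which $(A,B_H,C)$ is not both controllable and observable form a proper algebraic set. Almost surely, $\tilde A$ lies outside this set, so each of its eigenvalues is a pole of $G_{\rm Pert}$. By Theorem 1(b), with high probability one of these poles lies in the closed right half-plane, where $G_{\rm DPLR}$ is bounded. ∎
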